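# LOW-RANK CORRECTED CONSTRAINT PRECONDITIONERS THAT ARE NEAR OPTIMAL AT EVERY ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraint preconditioners for symmetric saddle-point systems with $n$ primal variables, $m$ constraints, and a positive definite reduced Hessian. Dollar and Wathen bounded the Krylov subspace dimension by $n-m+1$ for a class of such preconditioners based on Schilders' factorization. Given any member of this class and any integer $k\ge1$, we construct another member by a rescaling and a correction of rank less than $1200k$. Its Krylov subspace dimension is at most $\lceil (n-m)/(400k)\rceil$. At every iteration, its worst-case conjugate gradient error is also within a factor of two of the best attainable by any symmetric rank-$k$ correction that preserves positive definiteness on the constraint nullspace, even one designed for that iteration. In general, such a guarantee requires rank at least $2k$. The results assume exact arithmetic, and the construction uses an eigendecomposition of the preconditioned reduced Hessian.

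**Key words.** constraint preconditioning, saddle-point systems, Krylov subspace dimension, conjugate gradient method, low-rank correction

**AMS subject classifications.** 65F08, 65F10, 15A18, 41A50

## 1. Introduction.

Equality constrained optimization and mixed discretizations of differential equations both lead to systems

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=b,\qquad 
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}. \tag{1.1}
$$

Here $B\in\mathbb R^{m\times n}$ has rank $m$, $0<m<n$, and $A\in\mathbb R^{n\times n}$ is symmetric and positive definite on the nullspace of $B$. We write $N=n-m$ and assume exact arithmetic throughout.

Although $\mathcal A$ is indefinite, a projected conjugate gradient (CG) method can be applied to (1.1) together with a constraint preconditioner

$$
\mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}, \tag{1.2}
$$

where $G$ is also symmetric and positive definite on the nullspace of $B$ [9]. One measure of the quality of $\mathcal P$ is the dimension of the Krylov subspace

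$$
\mathcal K(\mathcal P^{-1}\mathcal A,b)=\operatorname{span}\{(\mathcal P^{-1}\mathcal A)^jb: j\ge0\}.
$$

Keller, Gould, and Wathen [12] bounded this dimension by $n-m+2$. Dollar and Wathen [7] used Schilders' factorization to obtain the bound $n-m+1$ when $G$ differs from $A$ only in its trailing $N\times N$ block. For one particular choice they obtained $\min(2m+2,n-m+1)$. Further implicit factorizations and their eigenvalue clustering are treated in [6], and related nullspace preconditioners in [13].

A given preconditioner may be improved by a correction of low rank. Limited memory and spectral corrections typically place one further eigenvalue at a chosen location for each unit of rank [2, 5, 11]. For example, Bock and Andersen [2] obtain termination in $r-k+1$ steps from a rank-$k$ approximation to a positive semidefinite remainder of rank $r$.

If termination is the only concern, the converse of eigenvalue interlacing [14] gives more: the number of distinct eigenvalues can be reduced to $\lceil N/(k+1)\rceil$. Abiad et al. [1] obtain the corresponding count for bordered matrices, and Farrell's bound [8] shows that no larger reduction is possible for a simple spectrum. Such counts, however, say little about the error before termination [3].

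We show that one preconditioner in the class of [7] can have both a small Krylov subspace dimension and a near optimal worst-case error at all iterations. For any starting choice in this class and any $k\ge 1$, a rescaling and a correction of rank less than $1200k$ give

$$
\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)\le\left\lceil\frac{n-m}{400k}\right\rceil .
$$

For the particular choice mentioned above, the dimension is also at most $\lceil 2m/(400k)\rceil+2$.

The main new assertion concerns the errors. Compare our preconditioner with any constraint preconditioner obtained from the starting choice by a correction of rank $k'\le k$. At every step, our worst-case error is at most twice that of the competitor. Once the competitor guarantees to halve the initial error, the factor improves to $2^{k'/k}\le1+k'/k$. Our preconditioner does not depend on the step, the tolerance, the right-hand side, or the competitor. The constants have not been optimized.

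Sections 2 and 3 treat the reduced and the full system. Section 4 contains a rule for selecting eigenvalues and the polynomial inequality on which the result rests. In section 5 we prove the main theorem and two lower bounds. Section 6 gives examples in which simpler corrections fail.

## 2. Convergence for the reduced system.

Order the variables so that $B=[B_1\ B_2]$ with $B_1$ nonsingular, and partition $A$ conformally. Put

$$
W=B_1^{-1}B_2,\qquad Z=\begin{bmatrix}-W\\I\end{bmatrix},\qquad H=Z^TAZ,\qquad M=Z^TGZ .
$$

The matrices $H$ and $M$ are symmetric positive definite (SPD) of order $N$.

From a starting point that satisfies the constraints, projected CG is equivalent to CG for the reduced Hessian $H$ with preconditioner $M$ [9]. Let $e_j(M)$ be the largest possible value of $\|x_j-x^*\|_A/\|x_0-x^*\|_A$ after $j$ steps. The errors lie in the nullspace of $B$, where $\|\cdot\|_A$ is a norm. For a finite set $\Lambda\subset(0,\infty)$ define

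$$
E_j(\Lambda)=\min_{\deg p\le j,\ p(0)=1}\ \max_{\lambda\in\Lambda}|p(\lambda)| .
$$

Greenbaum [10] proved that, for each $j$, the usual polynomial bound for CG is attained by some initial error. That is,

$$
e_j(M)=E_j\big(\operatorname{spec}(M^{-1}H)\big). \tag{2.1}
$$

In particular, $e_j(M)\le1$ and $e_j(\omega M)=e_j(M)$ for $\omega>0$.

Fix an SPD starting choice $M_0$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $M_0^{-1}H$. Since scaling does not affect CG, we define the *correction rank* of an SPD matrix $M$ by

$$
\rho(M)=\min_{\omega>0}\operatorname{rank}(\omega M-M_0).
$$

The map $S(M)=H^{1/2}M^{-1}H^{1/2}$ is a bijection of the SPD matrices, and $S(M)$ is similar to $M^{-1}H$. The identity $M^{-1}-M_0^{-1}=M^{-1}(M_0-M)M_0^{-1}$ gives

$$
\operatorname{rank}\big(S(M)-S(M_0)\big)=\operatorname{rank}(M-M_0). \tag{2.2}
$$

The next two lemmas are forms of interlacing and its converse; see Thompson [14]. We include proofs for completeness.

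**LEMMA 2.1.** *If $M'$ is SPD and $\operatorname{rank}(M'-M_0)\le k'$, then each interval $[\lambda_i,\lambda_{i+k'}]$, $1\le i\le N-k'$, contains an eigenvalue of $M'^{-1}H$.*

*Proof.* Orthonormal eigenvectors of $S(M_0)$ for $\lambda_i,\dots,\lambda_{i+k'}$ span a space of dimension $k'+1$. By (2.2), this space contains a unit vector $v$ with $S(M')v=S(M_0)v$. If $c$ is the midpoint of the interval, then $\|(S(M')-cI)v\|_2$ is at most half its length. The symmetric matrix $S(M')$ therefore has an eigenvalue in the interval. $\square$

**LEMMA 2.2.** *Let $\pi$ be a nondecreasing map of $\{1,\dots,N\}$ into itself with $-k_-\le\pi(i)-i\le k_+$ for all $i$, where $k_\pm$ are nonnegative integers. Then there is an SPD matrix $M_1$ with $\operatorname{rank}(M_1-M_0)\le k_-+k_+$ such that $M_1^{-1}H$ has eigenvalues $\lambda_{\pi(1)},\dots,\lambda_{\pi(N)}$.*

*Proof.* Suppose first that $t_1<\mu_1<t_2<\dots<t_d<\mu_d$. The numbers

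$$
v_i^2=\frac{\prod_l(\mu_l-t_i)}{\prod_{l\ne i}(t_l-t_i)}
$$

are positive. Evaluating the characteristic polynomial at each $t_i$ shows that $\operatorname{diag}(t_i)+vv^T$ has eigenvalues $\mu_i$. Since $\|v\|_2^2=\sum_i(\mu_i-t_i)$, a compactness argument extends this to weak inequalities.

Now let $t_i$ and $\mu_i$ be nondecreasing with $t_i\le\mu_i\le t_{i+k}$, where conditions with an index out of range are omitted. Apply the preceding construction to each residue class of indices modulo $k$. A symmetric perturbation of rank at most $k$ then raises the eigenvalues $t_i$ to $\mu_i$. (For $k=0$ there is nothing to do.) Changing signs gives the corresponding statement for lowering eigenvalues.

Set $\mu_i=\lambda_{\pi(i)}$ and $\nu_i=\min(\lambda_i,\mu_i)$. Both sequences are nondecreasing, and

$$
\lambda_{i-k_-}\le\nu_i\le\lambda_i,\qquad \nu_i\le\mu_i\le\nu_{i+k_+}.
$$

Lower the eigenvalues of $S(M_0)$ to $\nu_i$ and then raise them to $\mu_i$. The result is SPD, so it equals $S(M_1)$ for some SPD $M_1$, and (2.2) gives the rank bound. $\square$

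## 3. Minimum polynomial for the full system.

For SPD $M$, let

$$
\mathcal P(M)=\begin{bmatrix}A_{1,1}&A_{1,2}&B_1^T\\A_{2,1}&A_{2,2}+M-H&B_2^T\\B_1&B_2&0\end{bmatrix}. \tag{3.1}
$$

This has the form (1.2) with $Z^TGZ=M$. Since

$$
H=A_{2,2}+(W^TA_{1,1}-A_{2,1})W-W^TA_{1,2}, \tag{3.2}
$$

the matrices (3.1) are exactly the preconditioners of [7, Theorem 4.2], with $M=L_2D_2L_2^T$. Here $L_2$ is the nonsingular block and $D_2$ the SPD block that may be chosen freely in Schilders' factorization. That factorization allows $\mathcal P(M)^{-1}$ to be applied without forming $H$.

We recall the following results from [12] and [7, Theorems 4.2 and 4.4].

**THEOREM 3.1.** *For $\mathcal P$ in (1.2), the eigenvalues of $\mathcal P^{-1}\mathcal A$ are those of $M^{-1}H$ together with $2m$ copies of $1$. For $\mathcal P=\mathcal P(M)$, the dimension of $\mathcal K(\mathcal P^{-1}\mathcal A,b)$ is at most $n-m+1$. If also $M=A_{2,2}$ is SPD, it is at most $2m+2$.*

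For the class (3.1) the minimum polynomial can be found exactly.

**LEMMA 3.2.** *The degree of the minimum polynomial of $\mathcal P(M)^{-1}\mathcal A$ equals the number of elements of $\{1\}\cup\operatorname{spec}(M^{-1}H)$.*

*Proof.* Write $\mathcal P=\mathcal P(M)$ and let $J=[0\ I_N\ 0]^T$, partitioned as in (3.1). Then $\mathcal A-\mathcal P=J(H-M)J^T$.

Suppose that $\mathcal P[x;y]=Jf$. Then $Bx=0$, so $x=Z\xi$ with $\xi=J^T[x;y]$. Multiplying the first $n$ equations by $Z^T$ gives $M\xi=f$. Hence $J^T\mathcal P^{-1}J=M^{-1}$.

Put $X=\mathcal P^{-1}\mathcal A-I$ and $Y=M^{-1}H-I$. Then $J^TX=YJ^T$, and for every polynomial $\phi$,

$$
X\phi(X)=\mathcal P^{-1}JM\,Y\phi(Y)\,J^T .
$$

The matrix $\mathcal P^{-1}JM$ is injective and $J^T$ is surjective, so $X\phi(X)=0$ if and only if $Y\phi(Y)=0$. The result follows because $X$ is singular and $Y$ is diagonalizable. $\square$

The bound $n-m+1$ is therefore attained, for some $b$, whenever $M^{-1}H$ has $N$ distinct nonunit eigenvalues. Any improvement must come from the choice of $L_2$ and $D_2$.

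## 4. Selection of the eigenvalues.

Lemma 2.2 allows us to keep one eigenvalue from each group of consecutive eigenvalues and to move the others onto it. The difficulty is to make one selection that works at every iteration. We use the logarithmic variable $s=\frac12\ln\lambda$ and call $s_i=\frac12\ln\lambda_i$ the *nodes*.

**ALGORITHM 4.1** (eigenvalue selection). *Let $k\ge1$ be an integer, $K=400k<N$, and $q=\lfloor (N-1)/K\rfloor$. For $l=1,\dots,q$, the $l$th window is $[s_{(l-1)K+1},s_{lK+1}]$. Divide it into $200$ consecutive cells of the form $[s_i,s_{i+2k}]$, and do the following.*

1. *Choose a shortest cell of the window, and call its length $h$. At least $100$ of the other cells lie on one side of it. Call this the open side.*
2. *List the nodes of the chosen cell as $\xi_0,\dots,\xi_{2k}$, proceeding toward the open side.*
3. *Select $\eta=\xi_i$, where $i$ is the first index that maximizes $|\xi_i-\xi_0|-ih/k$.*

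*Return the set $\Lambda$ of eigenvalues that correspond to the selected nodes.*

Step 3 is a discrete form of F. Riesz's rising sun argument. The maximum is nonnegative and $|\xi_i-\xi_0|\le h$, so $i\le k$. By maximality,

$$
|\xi_{i+k'}-\eta|\le (k'/k)\,h\qquad(1\le k'\le k). \tag{4.1}
$$

We shall take a polynomial that is small on a competitor's spectrum and move its zeros until it is also small on $\Lambda$. Call $(p,\varepsilon)$ *admissible* if

- $p$ has degree $d\ge1$, its zeros $z_1,\dots,z_d$ are simple and positive, and $p(0)=1$;
- $0<\varepsilon\le\frac12$, and $|p|\ge\varepsilon$ at every critical point.

Each zero then lies inside a compact subinterval of $(0,\infty)$ on which $p$ passes monotonically between $-\varepsilon$ and $\varepsilon$. We call this interval, or its image in the variable $s$, the *band* of that zero. The bands have disjoint interiors, and their union is the set where $|p|\le\varepsilon$. With $\sigma_l=\frac12\ln z_l$ we have

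$$
F(s):=|p(e^{2s})|=2^d\exp\Big(ds-\sum_l\sigma_l\Big)\prod_l|\sinh(s-\sigma_l)|. \tag{4.2}
$$

Two elementary inequalities will be used repeatedly:

$$
\sinh v\le e^{(v-u)\coth u}\sinh u\quad(u,v>0),\qquad 
u\coth u<1.38\quad(0<u\le\ln3). \tag{4.3}
$$

The first expresses the concavity of $\ln\sinh$. The second holds because $u\coth u$ is increasing and $\coth(\ln 3)=5/4$.

**LEMMA 4.2.** *Let $(p,\varepsilon)$ be admissible, and let $\sigma$ be a zero of $F$ with band $[\sigma^-,\sigma^+]$. Put $w=\sigma^+-\sigma$, $w'=\sigma-\sigma^-$, and $g(s)=F(s)/|\sinh(s-\sigma)|$, extended continuously at $\sigma$. Then the following statements and their left–right reflections hold.*

(a) *$w,w'<\ln3$ and $w/6<w'<6w$.*

(b) *If $s\ge\sigma^+$ and $F$ has no zero in $(\sigma,s]$, then*

$$
F(s)\le\varepsilon\exp\left(\frac{2.76\,w'(s-\sigma^+)}{w(w+w')}\right).
$$

(c) *If $\theta\ge0$ and $s\in[\sigma^-,\sigma^+]$, then $g(s)|\sinh(s-\sigma+\theta)|\le\varepsilon e^{1.38\,\theta/w}$.*

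*Proof.* We first bound the widths in the variable $\lambda$. Let the zero be $z$ and its band $[\alpha,\beta]$, and put $u=z-\alpha$ and $v=\beta-z$. The function $\gamma(\lambda)=\sum_{z_l\ne z}(\lambda-z_l)^{-1}$ is nonincreasing on the band, and $p'/p=(\lambda-z)^{-1}+\gamma$. Monotonicity of $p$ gives

$$
-1/v\le\gamma(\beta)\le\gamma(\alpha)\le1/u. \tag{4.4}
$$

Since $|p(\alpha)|=|p(\beta)|$, we have $\ln(u/v)=\int_\alpha^\beta\gamma$. Hence $\ln(u/v)\le1+v/u$ and $\ln(v/u)\le1+u/v$. As $\ln4>5/4$, it follows that $u/4<v<4u$. Thus $\beta<5z$, and so $w<\ln3$.

If $p$ has a zero $z_0<z$, then (4.4) gives

$$
\frac5u>\gamma(\alpha)-\gamma(\beta)\ge\frac1{\alpha-z_0}-\frac1{\beta-z_0}\ge\frac1\alpha-\frac1\beta\ge\frac1\alpha-\frac1u ,
$$

so $u<6\alpha$. If $z$ is the smallest zero, then $-p'/p$ is increasing on $[0,\alpha]$, and its value at $\alpha$ is $1/u-\gamma(\alpha)<5/u$. Integration gives $\ln2\le\ln(1/\varepsilon)<5\alpha/u$, so $u<8\alpha$. In both cases $z<9\alpha$, which means that $w'<\ln3$.

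The rest of the argument is unchanged by reflection. By (4.2), $\ln g$ is concave between the zeros adjacent to $\sigma$, a missing zero being taken as $\pm\infty$. Also $g(\sigma^+)=\varepsilon/\sinh w$ and $g(\sigma^-)=\varepsilon/\sinh w'$. From $F'(\sigma^+)\ge0$ we obtain $(\ln g)'(\sigma^+)\ge-\coth w$, and therefore

$$
g(s)\le\frac{\varepsilon}{\sinh w}\,e^{(\sigma^+-s)\coth w}\qquad(\sigma^-\le s\le\sigma^+). \tag{4.5}
$$

If $w'\le w/6$, then $\sinh w'\le\frac16\sinh w$. Inequality (4.5) at $s=\sigma^-$ would then give $6\le e^{7(1.38)/6}=e^{1.61}$, which is false. This and its reflection complete the proof of (a).

For (b), the concavity of $\ln g$ and (4.3) give

$$
(\ln F)'(\sigma^+)\le\coth w+\frac{\ln\sinh w'-\ln\sinh w}{w+w'}\le\frac{2w'\coth w}{w+w'}\le\frac{2.76\,w'}{w(w+w')}.
$$

Since $\ln F$ is concave on $(\sigma,s]$, statement (b) follows.

In (c), if $s\le\sigma-\theta$, the left-hand side is at most $F(s)\le\varepsilon$. Otherwise (4.3) gives $\sinh(s-\sigma+\theta)\le e^{(s-\sigma^++\theta)\coth w}\sinh w$. Multiplying by (4.5) gives the bound $\varepsilon e^{\theta\coth w}$, and (c) follows. $\square$

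We can now compare $\Lambda$ with every set allowed by Lemma 2.1. Moving two zeros apart is a classical device in extremal problems for polynomials. Algorithm 4.1 ensures that many such moves can be made without their adverse effects accumulating.

**THEOREM 4.3.** *Let $\Lambda$ be returned by Algorithm 4.1, and let $1\le k'\le k$. Suppose that a finite set $\Lambda'\subset(0,\infty)$ meets $[\lambda_i,\lambda_{i+k'}]$ for all $1\le i\le N-k'$. Then*

$$
E_j(\Lambda)\le2^{k'/k}E_j(\Lambda')
$$

*for every $j$ such that $E_j(\Lambda')\le\frac12$.*

*Proof.* Put $\tau=k'/k$. If $\varepsilon=E_j(\Lambda')>0$, let $p$ attain this minimum. The functions $\lambda,\dots,\lambda^j$ form a Haar system on $(0,\infty)$. By the alternation theorem [4, Chapter 3], $p$ therefore takes the values $\pm\varepsilon$ alternately at $j+1$ points of $\Lambda'$. It thus has $j$ simple positive zeros, and $|p|$ reaches at least $\varepsilon$ between consecutive zeros. Hence $(p,\varepsilon)$ is admissible.

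If $E_j(\Lambda')=0$, take $p(\lambda)=\prod_{z\in\Lambda'}(1-\lambda/z)$, which has degree at most $j$. Then $(p,\varepsilon)$ is admissible for all small $\varepsilon>0$, and we let $\varepsilon\to0$ at the end.

In either case, every interval $[s_i,s_{i+k'}]$, and hence every cell, meets a band. It suffices to move the zeros $\sigma_l$ so that $F\le2^\tau\varepsilon$ at every selected node. Call a window and its selected node $\eta$ *bad* if $F(\eta)>2^\tau\varepsilon$. Bands and badness always refer to the original polynomial.

*Step 1: the move for a bad window.* Suppose that the open side is the left. The other case is the mirror image. Let $c_1$ be the left endpoint of the chosen cell, and let $c_2,\dots,c_{101}$ be the left endpoints of the next $100$ cells to the left. Then $c_i-c_{i+1}\ge h$. The interval $(c_{101},\eta)$ lies in the interior of the window and so contains no selected node.

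The node $\eta$ lies in no band. Let $[\sigma^-,\sigma^+]$ be the nearest band to its left, with zero $\sigma$ and widths $w,w'$ as in Lemma 4.2. By (4.1) this band exists, and

$$
\sigma^+\ge c_1,\qquad 0<\eta-\sigma^+\le\tau h .
$$

In particular $h>0$. Lemma 4.2(b) gives $\tau\ln2<2.76\,\tau h/w$. Therefore $w<4h$, and $w'<24h$ by Lemma 4.2(a). Consequently

$$
[\sigma^-,\sigma^+]\subset(c_{29},\eta). \tag{4.6}
$$

The cell $[c_{30},c_{29}]$ meets a band, so there is a zero to the left of $\sigma$. Let $\tilde\sigma$ be the nearest one. The right endpoint of its band satisfies

$$
c_{30}\le\tilde\sigma^+\le\sigma^-. \tag{4.7}
$$

The *move* for this window is

$$
\sigma\mapsto\sigma+\delta,\qquad \tilde\sigma\mapsto\tilde\sigma-\delta,\qquad 
\delta=\min(\eta-\sigma,\,11\tau h)<5h .
$$

We call $\sigma$ its *primary* zero, $\tilde\sigma$ its *partner*, and $(\tilde\sigma-\delta,\eta)$ its *span*. The sum of the zeros is unchanged, so only two hyperbolic factors in (4.2) are affected.

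There are two types of move.

- The move is *short* if $\tilde\sigma>c_{96}$. Then $\tilde\sigma-\delta>c_{101}$, so the displaced partner lies in the interior of the window. The span contains no selected node.
- The move is *long* if $\tilde\sigma\le c_{96}$. Then the partner's right width satisfies $\tilde w\ge66h$ by (4.7). Its left width exceeds $11h>\delta$, so the displaced partner stays inside its band. Any selected node $t$ in the span satisfies $\tilde\sigma-\delta<t\le c_{101}$. Hence $t$ is interior to the partner's band, and $\sigma-t\ge66h$.

*Step 2: a move, performed alone, gives $F(\eta)\le\varepsilon$.* If $\delta=\eta-\sigma$, then $\eta$ becomes a zero. Otherwise put $u=\eta-\sigma>11\tau h=\delta$. Then $w>10\tau h$ and $u<1.1w$. Since $\eta-\tilde\sigma\ge u+w'$, inequality (4.3) shows that the move multiplies $F(\eta)$ by at most

$$
\exp\big(-\delta[\coth u-\coth(u+w')]\big)=\exp\left(-\frac{\delta\sinh w'}{\sinh u\,\sinh(u+w')}\right).
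$$

By Lemma 4.2(a), $u<1.21$ and $u+w'<2.31$. Hence $\sinh u\le1.3u$ and $\sinh(u+w')\le2.2(u+w')$, and the product of these two terms is at most $3.5\,w(w+w')$. Combining this with Lemma 4.2(b), the new value at $\eta$ is at most

$$
\varepsilon\exp\left(\Big(2.76-\frac{11}{3.5}\Big)\frac{\tau h\,w'}{w(w+w')}\right)\le\varepsilon .
$$

*Step 3: in any order of execution, no move increases $F$ outside its span.* The windows have disjoint interiors. By (4.6), different windows have different primary zeros. By (4.7), a partner's band meets the interior of the window that uses it, so a partner is never a primary zero. A partner is adjacent to its primary zero, and so it is shared by at most two moves, one from each side.

Consider the move of Step 1 at the time it is executed. Its primary zero has not been moved. Its partner is either still at $\tilde\sigma$ or has been shifted to the right by a window lying to the left. In the latter case the partner is in the interior of that window or in its own band, according to the type of that move. In every case, its current position $\hat\sigma$ satisfies $\tilde\sigma\le\hat\sigma<\sigma$.

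In the identity

$$
2\sinh(s-\hat\sigma)\sinh(s-\sigma)=\cosh(2s-\hat\sigma-\sigma)-\cosh(\sigma-\hat\sigma),
$$

the move fixes the first hyperbolic cosine and increases the second. For $s\notin(\hat\sigma-\delta,\sigma+\delta)$, the product on the left is nonnegative both before and after the move, so its modulus does not increase. The excluded interval lies in the span, which proves the claim.

*Step 4: the values after all the moves.* The final zeros do not depend on the order of execution. We may therefore choose a convenient order for each selected node $t$.

If $t$ is bad, it lies in no band, and so by Step 1 it lies in no span. Execute its own move first. Steps 2 and 3 show that the final value at $t$ is at most $\varepsilon$.

If $t$ is not bad and lies in no span, Step 3 shows that the final value is at most $2^\tau\varepsilon$.

Finally, suppose that $t$ lies in a span. Then it is interior to the band of a unique zero $\tilde\sigma$, and every move whose span contains $t$ is a long move with partner $\tilde\sigma$. There are one or two such moves, and we execute them first.

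For each of these moves, with its own $h$ and $\delta$, Step 1 and Lemma 4.2(a) give $66h<\ln3$. By (4.3), the hyperbolic factor of its primary zero is multiplied at $t$ by at most

$$
e^{\delta\coth(66h)}\le e^{1.38\cdot11\tau/66}=e^{0.23\tau}.
$$

If there are two moves, they displace $\tilde\sigma$ in opposite directions. By reflection, we may assume that the net displacement is to the left, by an amount $\theta$. Then $0\le\theta\le\delta\le11\tau h$ and $\tilde w\ge66h$, where $h$ and $\delta$ belong to the move that shifts $\tilde\sigma$ to the left. By Lemma 4.2(c), replacing only the hyperbolic factor of $\tilde\sigma$ gives a value of at most $\varepsilon e^{0.23\tau}$ at $t$.

After these moves, the value at $t$ is therefore at most $\varepsilon e^{0.69\tau}\le2^\tau\varepsilon$. By Step 3, the remaining moves do not increase it. $\square$

## 5. Schilders' factorization with a low-rank correction.

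We now combine the preceding sections.

**THEOREM 5.1.** *Let $\mathcal A$ be as in (1.1), with $B_1$ nonsingular and $H=Z^TAZ$ positive definite. Let $M_0$ be SPD, let $r=\operatorname{rank}(H-M_0)$, and let $k\ge1$ be an integer. Then there is an SPD matrix $M$ with $\rho(M)<1200k$ that has the following properties.*

1. *For every $b$,*
$$
\dim\mathcal K(\mathcal P(M)^{-1}\mathcal A,b)\le\min\left(\left\lceil\frac{n-m}{400k}\right\rceil,\ \left\lceil\frac r{400k}\right\rceil+2\right).
$$
2. *For every $j$, $e_j(M)\le e_j(M_0)$.*
3. *For every $j$ and every SPD matrix $M'$ with $\rho(M')\le k$,*
$$
e_j(M)\le2\,e_j(M').
$$
*If also $e_j(M')\le\frac12$, then*
$$
e_j(M)\le2^{\rho(M')/k}\,e_j(M').
$$

*Proof.* Let $K=400k$. If $N\le K$, take $M=H$. Then $\rho(M)\le K$ and $\mathcal P(M)=\mathcal A$, so all the assertions hold.

If $N>K$, apply Algorithm 4.1, and let $i_l$ be the index selected in window $l$. Thus $(l-1)K+1\le i_l\le lK+1$. Define $\pi(i)=i_l$ for $(l-1)K<i\le lK$, and $\pi(i)=i_q$ for $i>qK$. The map $\pi$ is nondecreasing. Since $N\le(q+1)K$,

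$$
-(2K-1)\le\pi(i)-i\le K .
$$

Lemma 2.2 gives an SPD matrix $M_1$ with $\operatorname{rank}(M_1-M_0)<3K$ and $\operatorname{spec}(M_1^{-1}H)=\Lambda$. Choose any $\omega\in\Lambda$ and put $M=\omega M_1$. Then $\rho(M)<1200k$, and $1$ is an eigenvalue of $M^{-1}H$.

By Lemma 3.2, the Krylov subspace dimension is at most $|\Lambda|\le q\le\lceil N/K\rceil$. For the second bound, suppose that $r_1$ of the $\lambda_i$ are less than $1$ and $r_2$ are greater than $1$, so that $r_1+r_2=r$. At most $\lceil r_1/K\rceil$ windows have an index among the first $r_1$, and at most $\lceil r_2/K\rceil$ have an index among the last $r_2$. All other windows select the eigenvalue $1$. Hence

$$
|\Lambda|\le\lceil r_1/K\rceil+\lceil r_2/K\rceil+1\le\lceil r/K\rceil+2,
$$

which proves the first assertion.

The second assertion follows from (2.1), because $\Lambda\subseteq\operatorname{spec}(M_0^{-1}H)$. This also proves the third assertion when $\rho(M')=0$.

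Now let $k'=\rho(M')\ge1$, and scale $M'$ so that $\operatorname{rank}(M'-M_0)=k'$. By Lemma 2.1, the set $\Lambda'=\operatorname{spec}(M'^{-1}H)$ satisfies the hypothesis of Theorem 4.3. If $e_j(M')\le\frac12$, that theorem and (2.1) give both inequalities. Otherwise $e_j(M)\le1<2e_j(M')$. $\square$

The competitor need not have the form (3.1), because the errors for any preconditioner (1.2) depend only on $Z^TGZ$. It may also be chosen afresh for each $j$. By (3.2), $\operatorname{rank}(H-A_{2,2})\le2m$, so we obtain the following counterpart of [7, Theorem 4.4].

**COROLLARY 5.2.** *If $A_{2,2}$ is SPD and $M_0=A_{2,2}$, the preconditioner of Theorem 5.1 has Krylov subspace dimension at most*

$$
\min\left(\left\lceil\frac{2m}{400k}\right\rceil+2,\ \left\lceil\frac{n-m}{400k}\right\rceil\right).
$$

To use $M$ in Schilders' factorization, write $M_0=L_0L_0^T$ and $M=\omega L_0(I+U\Theta U^T)L_0^T$. Here $U$ has $\rho<1200k$ orthonormal columns, $\Theta$ is diagonal, and $I+\Theta$ is positive definite. We may take

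$$
L_2=L_0\Big(I+U\big[(I+\Theta)^{1/2}-I\big]U^T\Big),\qquad D_2=\omega I .
$$

Since

$$
M^{-1}=\omega^{-1}L_0^{-T}\Big(I+U\big[(I+\Theta)^{-1}-I\big]U^T\Big)L_0^{-1},
$$

the extra storage and the extra work per iteration are both $O(k(n-m))$. The setup is more expensive, as it uses an eigendecomposition of the pencil $(H,M_0)$. Theorem 5.1 thus describes what a given storage and iteration cost can achieve, for instance over many right-hand sides. It does not provide a faster solver for a single system.

Our correction has larger rank than its competitors. Some increase is unavoidable, even if the factor $2$ is replaced by an arbitrary constant.

**THEOREM 5.3.** *Let $k\ge1$ and $C\ge1$. There is a system (1.1) with $n-m=5k$ for which the following holds with $M_0=I$. If $M$ is SPD and $e_j(M)\le Ce_j(M')$ for $j=1,2$ and all SPD $M'$ with $\rho(M')\le k$, then $\rho(M)\ge2k$.*

*Proof.* Put $\zeta=1/(2C)$. Take $B=[I\ 0]$ and $A=\operatorname{diag}(I,H)$, where $H$ has eigenvalues $1$, $2-\zeta$, $2$, $2+\zeta$ with multiplicities $k$, $k$, $2k$, $k$.

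By Lemma 2.2, the map $\pi(i)=\max(i,k+1)$ gives a correction of rank at most $k$ with spectrum $\{2-\zeta,2,2+\zeta\}$. For this correction $e_1\le\zeta/2$. Next, define $\pi(i)=k$ for $k<i\le2k$, $\pi(i)=4k$ for $i>4k$, and $\pi(i)=i$ otherwise. This gives a correction of rank at most $k$ with spectrum $\{1,2\}$, for which $e_2=0$.

The hypothesis therefore implies $e_1(M)\le\frac14$ and $e_2(M)=0$. Since $e_1(M)=(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $S(M)$, we have $\kappa<2$. Also, $S(M)$ has at most two distinct eigenvalues.

Suppose that $\rho(M)<2k$, and scale $M$ so that $\operatorname{rank}(M-M_0)<2k$. Let $S(M)-S(M_0)$ have $n_+$ positive and $n_-$ negative eigenvalues, so that $n_++n_-<2k$. Then $2$ remains an eigenvalue of $S(M)$, and $\kappa<2$ forces all its eigenvalues to exceed $1$. Weyl's inequalities give

$$
\lambda_{\min}(S(M))\le\lambda_{1+n_+},\qquad \lambda_{\max}(S(M))\ge\lambda_{N-n_-}.
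$$

The first inequality forces $n_+\ge k$, so $n_-<k$, and the second then gives $\lambda_{\max}(S(M))\ge2+\zeta$. Since $n_+<2k$, the first also gives $\lambda_{\min}(S(M))\le2-\zeta$. Thus $S(M)$ has at least three distinct eigenvalues, a contradiction. $\square$

One might hope for a much smaller Krylov subspace dimension by using the storage differently, for example on a sparse triangular $L_2$. A dimension count rules this out for generic $A$.

**THEOREM 5.4.** *Fix $B$ and an integer $s\ge N$. Let $\mathcal M$ be a countable union of images of smooth maps from open subsets of $\mathbb R^s$ into the SPD matrices of order $N$. For almost every symmetric $A$ that is positive definite on the nullspace of $B$, every preconditioner (1.2) with $Z^TGZ\in\mathcal M$ satisfies*

$$
\max_b\ \dim\mathcal K(\mathcal P^{-1}\mathcal A,b)\ge\frac{N^2}{2s}.
$$

*Proof.* Suppose that $M\in\mathcal M$ and that $M^{-1}H$ has $d$ distinct eigenvalues, with multiplicities $n_1,\dots,n_d$. Then $H=M^{1/2}TM^{1/2}$, where $T$ is symmetric with these multiplicities. Such matrices $T$ are parametrized by their eigenvalues and mutually orthogonal eigenspaces, and they form a manifold of dimension $d+\frac12(N^2-\sum_in_i^2)$.

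There are finitely many multiplicity patterns, and a smooth image of a manifold of lower dimension has measure zero. Hence, for $H$ outside a null set, every pattern that occurs satisfies

$$
s+d+\tfrac12\Big(N^2-\sum_in_i^2\Big)\ge\tfrac12N(N+1).
$$

The map $A\mapsto H$ is linear and surjective, so the exceptional matrices $A$ also form a null set.

By the Cauchy–Schwarz inequality, $N^2/d\le\sum_in_i^2\le2s+2d-N$. If $d\le N/2$, this gives $d\ge N^2/(2s)$. If $d>N/2$, the same conclusion follows from $s\ge N$. By Theorem 3.1, the minimum polynomial of $\mathcal P^{-1}\mathcal A$ has degree at least $d$, and this degree equals the Krylov subspace dimension for some $b$. $\square$

A diagonal matrix plus a symmetric correction of rank less than $1200k$ is described by at most $1200kN$ parameters. For any family of that size, Theorem 5.4 gives the generic lower bound $N/(2400k)$. For diagonal $M_0$, the bound $\lceil N/(400k)\rceil$ is therefore optimal for this amount of storage to within a factor of six, apart from rounding.

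## 6. Examples.

Two analytic examples show that simpler corrections do not have the third property in Theorem 5.1. In both, $B=[I\ 0]$, $A=\operatorname{diag}(I,H)$, and $M_0=I$.

*Example 6.1 (relocating individual eigenvalues).* Let $\lambda_i=R^i$ with $R>1$, and let $j=\lceil N/2\rceil$. Lemma 2.2 with $\pi(i)=\min(2\lceil i/2\rceil,N)$ gives a correction of rank at most one for which $e_j=0$.

Now consider a spectral correction that relocates fewer than $\lfloor N/2\rfloor$ eigenvalues and leaves the others in place. At least $j+1$ of the original eigenvalues remain, say $\mu_0<\dots<\mu_j$. Lagrange interpolation at these points, evaluated at zero, gives

$$
e_j\ge\Big(\sum_{i=0}^j\prod_{l\ne i}|1-\mu_i/\mu_l|^{-1}\Big)^{-1}.
$$

As $R\to\infty$, the term with $i=0$ tends to $1$ and the others tend to $0$, so $e_j\to1$. A spectral correction of rank nearly $N/2$ can thus make almost no worst-case progress by a step at which a rank-one correction has terminated.

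*Example 6.2 (retaining fixed positions).* Suppose that the retained indices are fixed in advance, for instance at equal spacing, and that they include $i_1<i_2<i_3$. Let $\lambda_i=1$ for $i<i_2$, $\lambda_{i_2}=2$, and $\lambda_i=3$ for $i>i_2$. The retained spectrum is $\{1,2,3\}$, for which $e_2=1/7$. A rank-one correction that moves the eigenvalue $2$ to $3$ has $e_2=0$. The selection must therefore take account of the spacing of the eigenvalues, as Algorithm 4.1 does.

## 7. Conclusion.

We have used the freedom in the blocks $L_2$ and $D_2$ of Schilders' factorization to replace the Krylov subspace bound $n-m+1$ by $\lceil(n-m)/(400k)\rceil$, at an extra cost of $O(k(n-m))$ flops per iteration. At every iteration, the worst-case CG error of the same preconditioner is within a factor of two of that of the best constraint preconditioner with correction rank at most $k$.

For this factor of two, the smallest sufficient ratio of our rank to the competitor's lies between $2$ and $1200$. We have not determined it. It also remains open whether a comparable correction can be built from approximate spectral information, and how much of the guarantee survives in finite precision.
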